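# Bounds on Marginals in Multilayer Networks via Random Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Kearns–Saul bounds on marginal probabilities in layered Bayesian networks. We draw a random threshold for every node in advance, and test the thresholds of each layer without reference to the state of the network. The tests are independent, so the bounds follow by multiplying probabilities. The proof needs neither conditioning nor a large deviation bound for variables with uncertain means. We recover the theorem for all valid choices of intervals, with its original constants and its rate of convergence.

## 1 Introduction

A node with many weak inputs receives a weighted sum that hardly fluctuates. Kearns and Saul used this effect to bound marginal probabilities in large Bayesian networks, first for two layers (1998a) and then for any number (1998b, Theorem 2). The obstacle in the multilayer case is that hidden nodes are dependent. They handle it by an induction on conditional probabilities, supported by a large deviation bound for variables whose means are known only approximately. We know of no other proof of their theorem. Related work treats two-layer networks (Ng & Jordan, 1999) and deterministic networks with random inputs (Koponen, 2026).

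In this paper, we show that the dependence never has to be analyzed. We generate the network from independent thresholds, and require the thresholds of a layer to behave well for *all* firing probabilities in a prescribed box. This stronger requirement costs nothing, since each weighted sum takes its extreme values at two fixed corners of the box. It also makes the requirements on different layers independent.

The devices we use are known from other settings. Writing nodes as functions of their parents and independent noise is standard (Pearl, 2000). Running all states on the same random numbers and following only the extremes comes from exact sampling (Propp & Wilson, 1996). The closest instance is that of Harvey and Neal (2000), who compare one uniform variable with a node's smallest and largest firing probabilities in a Gibbs sampler for belief networks. Domination by independent coins is likewise a familiar route to tail bounds (Doerr, 2018). Our contribution is to apply these ideas to the multilayer theorem.

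## 2 Definitions and Preliminaries

Both definitions below are from Kearns and Saul (1998b). A *transfer function* is a nondecreasing map $f:\mathbb R\to[0,1]$; we do not need it to be differentiable.

**Definition 1** *A **layered probabilistic $f$-network** consists of $L\ge2$ random vectors $X^1,\dots,X^L\in\{0,1\}^N$. The inputs $X_i^1$ are independent, with means $p_i$. Given the first $\ell$ layers, the nodes $X_i^{\ell+1}$ are independent, with means $f(\theta_i^\ell\cdot X^\ell)$, where $\theta_i^\ell=(\theta_{i1}^\ell,\dots,\theta_{iN}^\ell)$ is a vector of real weights.*

Fix $\tau>0$ such that every weight satisfies $|\theta_{ij}^\ell|\le\tau/N$. For $K\le N$ and binary values $x_1,\dots,x_K$, we wish to bound the probability of the *evidence*

$$E=\{X_1^L=x_1,\dots,X_K^L=x_K\}.$$

The bounds have one free parameter $\epsilon_i^\ell$ for each node beyond the input layer.

**Definition 2** *Starting from $p_i^1=p_i$ and $\Delta_i^1=0$, define $\mu_i^\ell$, $p_i^\ell$ and $\Delta_i^\ell$ for $\ell>1$ by*

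$$\mu_i^{\ell+1}=\theta_i^\ell\cdot p^\ell,\qquad p_i^{\ell+1}\pm\Delta_i^{\ell+1}=f(\mu_i^{\ell+1}\pm\epsilon_i^{\ell+1}).$$

*The intervals $[\mu_i^\ell-\epsilon_i^\ell,\mu_i^\ell+\epsilon_i^\ell]$ form a **valid set of $\epsilon$-intervals** if all the slacks*

$$t_i^{\ell+1}=\epsilon_i^{\ell+1}-\sum_{j=1}^N|\theta_{ij}^\ell|\,\Delta_j^\ell \tag{1}$$

*are positive.*

Given a valid set, we write

$$\delta^\ell=\min\Big\{1,\ \sum_{i=1}^N2e^{-2N(t_i^\ell)^2/\tau^2}\Big\},\qquad P=\prod_{\ell=2}^L(1-\delta^\ell).$$

We also write $Q^\ell\subseteq[0,1]^N$ for the box $\prod_j[p_j^\ell-\Delta_j^\ell,\ p_j^\ell+\Delta_j^\ell]$. None of these objects is random.

## 3 Thresholds and Large Deviations

Let $U$ be uniform on $[0,1]^N$. For $q\in[0,1]^N$, let $[U\le q]$ denote the binary vector whose $j$th entry is 1 exactly when $U_j\le q_j$. For fixed $q$, its entries are independent coins with means $q_j$. Our only tail estimate is the ordinary one for such coins (Hoeffding, 1963). We include its usual proof.

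**Lemma 1** *Fix $q\in[0,1]^N$, $t>0$, and a vector $w$ with all $|w_j|\le\tau/N$. Then*

$$\mathbf{Pr}\big[\,w\cdot[U\le q]>w\cdot q+t\,\big]\le e^{-2Nt^2/\tau^2}.$$

**Proof:** The function $h(s)=\ln(1-q_j+q_je^s)$ has $h(0)=0$, $h'(0)=q_j$ and $h''=h'(1-h')\le1/4$. Hence $h(s)\le q_js+s^2/8$. By Markov's inequality, for any $\lambda>0$ the probability is at most

$$e^{-\lambda(w\cdot q+t)}\prod_j\big(1-q_j+q_je^{\lambda w_j}\big)\le e^{-\lambda t+\lambda^2\tau^2/(8N)}.$$

Take $\lambda=4Nt/\tau^2$. $\square$

## 4 Multilayer Networks: Inference via Independence

Draw independent threshold vectors $U^1,\dots,U^L$, each uniform on $[0,1]^N$, and set

$$q^1=p^1,\qquad X^\ell=[U^\ell\le q^\ell],\qquad q_i^{\ell+1}=f(\theta_i^\ell\cdot X^\ell). \tag{2}$$

Since each layer uses fresh thresholds, this generates the network of Definition 1. For $\ell<L$, call $U^\ell$ **good** if

$$\big|\,\theta_i^\ell\cdot[U^\ell\le q]-\mu_i^{\ell+1}\big|\le\epsilon_i^{\ell+1}\qquad\text{for all } i \text{ and all } q\in Q^\ell. \tag{3}$$

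This is a property of $U^\ell$ alone. Let $A$ be the event that $U^1,\dots,U^{L-1}$ are all good. The proof consists of two observations.

*Goodness is decided at fixed corners.* For $w=\pm\theta_i^\ell$, define $c\in Q^\ell$ by $c_j=p_j^\ell+\operatorname{sgn}(w_j)\Delta_j^\ell$. Whatever the thresholds are, the choice $q=c$ maximizes every term of $w\cdot[U^\ell\le q]$ over the box. Moreover, Equation (1) gives $w\cdot c+t_i^{\ell+1}=\pm\mu_i^{\ell+1}+\epsilon_i^{\ell+1}$. So (3) is equivalent to the $2N$ inequalities

$$w\cdot[U^\ell\le c]\le w\cdot c+t_i^{\ell+1},$$

one for each $i$ and each sign. By Lemma 1 and the union bound, $U^\ell$ is good with probability at least $1-\delta^{\ell+1}$. The threshold vectors are independent, so $\mathbf{Pr}[A]\ge P$.

*Good thresholds carry each box into the next.* If $q^\ell\in Q^\ell$ and $U^\ell$ is good, then $q^{\ell+1}\in Q^{\ell+1}$, by (3) and the monotonicity of $f$. Since $q^1\in Q^1$, on the event $A$ each $q_i^L$ lies between the numbers $f_i^\pm=f(\mu_i^L\pm\epsilon_i^L)$. For $i\le K$, define an inner and an outer interval by

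$$\begin{aligned}
I_i&=[0,f_i^-], & J_i&=[0,f_i^+] &&\text{if } x_i=1,\\
I_i&=(f_i^+,1], & J_i&=(f_i^-,1] &&\text{if } x_i=0.
\end{aligned}$$

On $A$, a threshold $U_i^L$ inside $I_i$ forces $X_i^L=x_i$, and one outside $J_i$ forces $X_i^L\ne x_i$. Thus

$$A\cap\{U_i^L\in I_i\text{ for all }i\le K\}\subseteq E,\qquad A\cap\{U_i^L\notin J_i\text{ for some }i\le K\}\subseteq E^c. \tag{4}$$

As $A$ is independent of $U^L$, taking probabilities gives

$$\mathbf{Pr}[E]\ge P\prod_{i\le K}|I_i|,\qquad 1-\mathbf{Pr}[E]\ge P\Big(1-\prod_{i\le K}|J_i|\Big),$$

where $|\cdot|$ denotes length. Writing out the lengths completes the proof of the following theorem.

**Theorem 1 (Kearns & Saul, 1998b, Theorem 2)** *In every layered probabilistic $f$-network, for all evidence $x_1,\dots,x_K$ and every valid set of $\epsilon$-intervals,*

$$\mathbf{Pr}[E]\ \ge\ P\prod_{x_i=1}f(\mu_i^L-\epsilon_i^L)\prod_{x_i=0}\big[1-f(\mu_i^L+\epsilon_i^L)\big],$$

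$$\mathbf{Pr}[E]\ \le\ P\prod_{x_i=1}f(\mu_i^L+\epsilon_i^L)\prod_{x_i=0}\big[1-f(\mu_i^L-\epsilon_i^L)\big]+(1-P),$$

*where $P=\prod_{\ell>1}(1-\delta^\ell)$.*

The original argument works instead with the event that the *realized* sums entering a layer lie in their intervals. Given that event, the nodes of the layer are generally still dependent. To carry the argument out in full, one must:

- condition further on the exact values of the sums;
- apply a large deviation bound with uncertain means (their Theorem 1, an extension of Hoeffding's inequality stated there without proof);
- average over the exact values;
- chain the resulting conditional probabilities by the Markov property, and condition once more at the outputs.

Here the observation about corners replaces all four steps. Every sum whose tail we estimate has independent terms and a known mean, and passing through the layers is a matter of set inclusion.

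The two proofs share the union bound and Hoeffding's inequality. An exponential tail estimate is part of the theorem's content. To see this, take $L=2$, $K=1$, $x_1=1$ and $\tau=1$, with all weights $1/N$, all biases $p$, and all interval half-widths $t$. Let $f$ rise from 0 at $p+t$ to 1 at the next multiple of $1/N$. The upper bound then implies $\mathbf{Pr}[\mathrm{Bin}(N,p)>N(p+t)]\le2Ne^{-2Nt^2}$.

## 5 Rates of Convergence

For completeness we derive the rate of convergence, following Kearns and Saul (1998a, 1998b). Suppose that $N\ge2$ and that $f$ has *slope* $\alpha$, meaning $|f(y)-f(z)|\le\alpha|y-z|$. Fix $\gamma>1$, and choose the intervals so that every slack equals

$$t=\sqrt{\gamma\tau^2\ln N/N}.$$

Then $\delta^\ell\le2N^{1-2\gamma}$, so $1-P\le\sum_\ell\delta^\ell\le2(L-1)N^{1-2\gamma}$. The half-widths in the second layer all equal $t$. For $\ell\ge2$ we have $\Delta_i^\ell\le\alpha\epsilon_i^\ell$, and so Equation (1) gives

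$$\max_i\epsilon_i^{\ell+1}\le t+\alpha\tau\max_i\epsilon_i^\ell.$$

It follows that

$$|J_i\setminus I_i|=2\Delta_i^L\le2\alpha t\sum_{k=0}^{L-2}(\alpha\tau)^k.$$

The gap between the bounds of Theorem 1 is

$$G=P\Big(\prod_{i\le K}|J_i|-\prod_{i\le K}|I_i|\Big)+(1-P).$$

The expression in large parentheses is the volume of $\prod_iJ_i\setminus\prod_iI_i$. Each point of this set has some coordinate $i$ in $J_i\setminus I_i$, so the volume is at most $\sum_i|J_i\setminus I_i|\prod_{j\ne i}|J_j|$. Therefore

$$G\le2\alpha\sqrt{\frac{\gamma\tau^2\ln N}{N}}\ \Bigg[\sum_{k=0}^{L-2}(\alpha\tau)^k\Bigg]\sum_{i=1}^K\ \prod_{\substack{x_j=1\\ j\ne i}}f(\mu_j^L+\epsilon_j^L)\prod_{\substack{x_j=0\\ j\ne i}}\big[1-f(\mu_j^L-\epsilon_j^L)\big]+\frac{2(L-1)}{N^{2\gamma-1}}. \tag{5}$$

This implies Equation (13) of Kearns and Saul (1998b), which has one more term in the geometric sum and $2L$ in the final numerator. With $K,L,\alpha,\tau$ and $\gamma$ fixed, the gap is $O(\sqrt{\ln N/N})$.

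## 6 An Extension to Networks with Shared Noise

We end with a consequence of having avoided conditioning. Suppose that each $U^\ell$ in Equation (2) is uniform on $[0,1]^N$, but allow arbitrary dependence between layers. For example, every layer might reuse the same thresholds. The layers then need not form a Markov chain, and the conditional argument no longer applies.

The inclusions (4), however, hold for every value of the thresholds, and each $U^\ell$ is still good with probability at least $1-\delta^{\ell+1}$. Using the union bound across layers in place of independence gives

$$\prod_{i\le K}|I_i|-\sum_{\ell>1}\delta^\ell\ \le\ \mathbf{Pr}[E]\ \le\ \prod_{i\le K}|J_i|+\sum_{\ell>1}\delta^\ell.$$

Under the assumptions of Section 5, the gap between these bounds obeys Equation (5) with its last term doubled. The rate of convergence is therefore unchanged.
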